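# Student and Tyler Kronecker Product Covariance Estimation: Exact Thresholds for Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood estimation of a location and a Kronecker product scatter matrix in the Student family with $\nu$ degrees of freedom. The endpoints $\nu=\infty$ and $\nu=0$ of this family give the Gaussian and Tyler estimators. Exact sample size thresholds were previously available at the Gaussian endpoint. We determine them for every $\nu$ and any number of factors, with the mean known or unknown.

For $p\times q$ matrices with unknown mean, $n>1+\max[p/q+q/p,\ pq/\nu]$ samples almost surely give a unique estimate, although the likelihood may have several local maxima. We identify all other cases of almost sure uniqueness. For $pq>1$, Tyler's estimate is almost surely unique if and only if $n>p/q+q/p$. This corrects the bound $n>\max[p/q,q/p]$ stated by Soloveychik and Trushin.

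## 1. Introduction

Measurements in array processing, imaging and spatio-temporal statistics often come as matrices or higher order arrays, with far more entries than there are repetitions. Their covariance can then be estimated only under a structural assumption. The Kronecker Product (KP) model assigns one covariance factor to each direction of the array. For $p\times q$ matrices it reads $\Theta=P\otimes Q$.

The first question about the Maximum Likelihood Estimator (MLE) in this model is how many samples make it well defined. Soloveychik and Trushin [ST] proved that the Gaussian MLE with unknown mean almost surely exists and is unique when $n>p/q+q/p+1$. They also proved that the Flip-Flop (FF) iteration then converges to it. The exact Gaussian thresholds were later found by Derksen and Makam [DM] for matrices, and by Derksen, Makam and Walter [DMW] for tensors.

For heavy-tailed data one uses the Student likelihood or Tyler's estimator [T] instead. The Gaussian theory does not apply directly, because the samples now receive weights that depend on the estimate. If the mean is unknown, it no longer decouples from the scatter, and the usual geodesic convexity is lost.

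This paper gives the exact thresholds for the whole family. Theorem 1 treats the unknown mean. It extends the main theorem of [ST], in the sharp form due to [DM, DMW], from $\nu=\infty$ to all $\nu>0$. Theorem 2 treats the known mean and covers Tyler's estimator together with a general class of M-estimators. The Gaussian classification of [DMW] is an input to both proofs.

Section 2 formulates the problem and Section 3 reviews earlier work. Sections 4 and 5 state the two theorems, and Sections 6 and 7 prove them.

### 1.1 Notations

Let $V=\mathbb R^{p_1}\otimes\dots\otimes\mathbb R^{p_k}$ and $D=p_1\cdots p_k$. For $k=2$ we write $p,q$ for the dimensions. The scalar product is $(\cdot,\cdot)$, the Euclidean norm is $\|\cdot\|$, and $|\Theta|$ is a determinant. The set $\mathcal M$ consists of the products $P_1\otimes\dots\otimes P_k$ of positive definite matrices. A tuple $Y\in V^m$ is viewed as a $D\times m$ matrix with columns $Y_i$.

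The sample $X=(X_1,\dots,X_n)\in V^n$ is only assumed to have a joint density. The abbreviations a.s. and a.e. mean outside a Lebesgue null set.

## 2. Student Setting and Problem Formulation

For a loss $\rho$, we minimize

$$f(M,\Theta;X)=\frac1n\sum_{i=1}^n\rho(s_i)+\ln|\Theta|,\qquad s_i=\big(X_i-M,\ \Theta^{-1}(X_i-M)\big),\tag{1}$$

over $M\in V$ and $\Theta\in\mathcal M$. The elliptical Student law with fixed $\nu\in(0,\infty)$ and the Gaussian law correspond to

$$\rho_\nu(s)=(\nu+D)\ln(1+s),\qquad \rho_\infty(s)=s.$$

For finite $\nu$, a factor $\nu$ has been absorbed into $\Theta$. Uniqueness always refers to $(M,\Theta)$ and not to the individual factors.

One sweep of the FF algorithm updates $M,P_1,\dots,P_k$ in turn:

$$M\leftarrow\frac{\sum_i\rho'(s_i)X_i}{\sum_i\rho'(s_i)},\qquad P_a\leftarrow\frac{p_a}{nD}\sum_i\rho'(s_i)\,(X_i-M)_{(a)}\Big(\bigotimes_{b\ne a}P_b\Big)^{-1}(X_i-M)_{(a)}^\top .\tag{2}$$

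Here $(\cdot)_{(a)}$ is the unfolding into a $p_a\times(D/p_a)$ matrix. The $s_i$ are recomputed before each update.

## 3. Existence, Uniqueness and Convergence: State of the Art

- **Gaussian existence and uniqueness.** Partial results appear in [D, RBMG, ST, DKH], and [AKRS] connected the problem with invariant theory. The complete answer [DM, DMW] uses the following quantity, which goes back to [BRV]:

  $$R(m)=mD+\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|}\gcd(p_a:a\in I)^2 .$$

  Put $g_*=\max_{a<b}\gcd(p_a,p_b)$, with $g_*=1$ if $k=1$. By [DMW, Theorem 1.1], the Gaussian MLE from $m$ samples with known mean exists a.s. if $R(m)\ge0$, and never exists otherwise. It is a.s. unique exactly when

  $$(\mathrm G_m)\qquad\begin{cases}R(m)=0\ \text{ and }\ g_*=1,\quad\text{or}\\ R(m)>0,\ m\ge2,\ \text{ and }\ \big(R(m)>g_*^2\text{ or }g_*=1\big),\quad\text{or}\\ R(m)>0,\ m=1,\ \text{ and }\ D\ge\sum_a(p_a^2-1).\end{cases}$$

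  For matrices, $R(m)=mpq-p^2-q^2+\gcd(p,q)^2$. If $pq>1$, then by [DM, Theorem 1.2] the condition $(\mathrm G_m)$ is equivalent to

  $$m>p/q+q/p\quad\text{or}\quad mpq=p^2+q^2-1.\tag{3}$$

  The later works [FORW, HC] study the accuracy of the Gaussian estimator.

- **Robust existence and uniqueness.** Without structure, Kent and Tyler [KT] treat the Student location and scatter problem for $\nu\ge1$. They lift it to a scatter problem in dimension $D+1$, but this lift does not produce a KP model. Robust KP estimators are studied in [W, SBP, LM, YT]. The only KP threshold for Tyler's estimator that we know of is [ST, Theorem 2], which asserts a.s. existence and uniqueness for $n>\max[p/q,q/p]$. Section 5.3 shows that this condition is insufficient.

- **Convergence.** With known mean, geodesic convexity and majorization are the standard tools [W, SBP, YT]. We use them once compactness and uniqueness have been established. With unknown mean, we also have to exclude additional stationary points.

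## 4. Main Results and Arguments

### 4.1 The Main Statement

**Theorem 1.** *Let $n\ge2$, $m=n-1$ and $0<\nu\le\infty$. Consider minimizing (1) with $\rho=\rho_\nu$ over $V\times\mathcal M$.*

1. *If $R(m)<0$ or $m\nu<D$, then $f$ is unbounded below for every sample.*
2. *If $R(m)\ge0$ and $m\nu=D$, then $f$ is a.s. bounded below. When $R(m)=0$ or $m=1$, it a.s. has infinitely many minimizers. Otherwise, it has no minimizer for a set of samples of positive Lebesgue measure.*
3. *If $R(m)\ge0$ and $m\nu>D$, then a.s. the minimum is attained, all minimizers have the same $M$, and the minimizer is unique if and only if the Gaussian MLE of the same sample is unique.*
4. *If $(\mathrm G_m)$ holds, $m\nu>D$ and $\nu\ge D$, then a.s. $f$ has only one stationary point, and the FF converges to it from every starting point.*

*In particular, a unique minimizer exists for a.e. sample if and only if $(\mathrm G_{n-1})$ holds and $n>1+D/\nu$.*

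The proof is in Section 6. Combining the theorem with (3) gives the matrix case.

**Corollary 1.** *For $pq>1$, the Student MLE of the mean and the KP scatter exists and is unique a.s. if and only if*

$$n>1+\frac{pq}{\nu}\qquad\text{and}\qquad\Big(n>1+\frac pq+\frac qp\quad\text{or}\quad(n-1)pq=p^2+q^2-1\Big).$$

### 4.2 Sketch of the Proof

- **Existence.** Invariant polynomials give lower bounds on products of the Mahalanobis norms of the samples. The unknown mean is handled by comparing $M$ with the nearest sample.
- **Uniqueness.** We differentiate the optimal value with respect to the data. Its derivatives determine the weights of any minimizer, provided that a certain graph on the samples is connected. A commutator identity shows that this graph can be disconnected on a set of positive measure only if $m\nu=D$. Using data derivatives to prove a.s. uniqueness is in the spirit of Cox [C].
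- **The critical case.** When $m\nu=D$, we let two samples merge. If minimizers existed a.s., Tyler's optimal value would have an extra invariance. We rule this out when $R(m)>0$ and $m\ge2$.
- **Convergence.** Eliminating the mean leaves a function of the weights and the scatter that is geodesically convex when $\nu\ge D$.

### 4.3 Remarks

The condition $n>1+D/\nu$ prevents the fit from collapsing onto one observation. It is the familiar point mass obstruction for Student likelihoods [KT, KTV]. Theorem 1 shows that it is the only obstruction beyond the Gaussian ones.

This condition can dominate. For $100\times100$ matrices with unknown mean, a unique Gaussian MLE needs $4$ samples, while the Student MLE with $\nu=4$ needs exactly $2502$. With known mean, both need $3$.

The restriction $\nu\ge D$ in item 4 cannot be lowered for square matrices, as Proposition 1 in Section 6.7 shows. For $\nu<D$ we prove uniqueness of the global minimizer, but we do not claim that the FF finds it.

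## 5. Robust Estimation with Known Mean

### 5.1 Setting and Problem Formulation

Fix $M=0$ in (1) and omit its update in (2). Call $\rho\in C^1(0,\infty)$ *regular* if $s\rho'(s)$ is positive, strictly increasing, and takes the value $D$. Examples are $\rho_\nu$ for $0<\nu\le\infty$ and the powers $s^b$ with $b>0$.

Tyler's estimator corresponds to $\rho_0(s)=D\ln s$, which is not regular. Its objective is invariant under scaling of $\Theta$. In this case we impose $|\Theta|=1$ and renormalize after each FF sweep.

### 5.2 The Main Statement

**Theorem 2.** *Let the mean be known, and let $\rho$ be regular or equal to $\rho_0$.*

1. *If $R(n)<0$, then $f$ is unbounded below for every sample of nonzero tensors.*
2. *If $R(n)\ge0$, the minimum is a.s. attained.*
3. *If $\rho=\rho_0$, $R(n)=0$ and $n\ge2$, the minimizer is a.s. not unique. In every other case with $R(n)\ge0$, it is a.s. true that the minimizer is unique if and only if the Gaussian MLE of the same sample is unique.*
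4. *For $\rho=\rho_\nu$ with $0\le\nu\le\infty$, and a.e. sample with a unique minimizer, the FF converges to it from every starting point.*

**Corollary 2.** *For $pq>1$, Tyler's KP estimator exists and is unique a.s. if and only if $n>p/q+q/p$.*

Both statements are proved in Section 7.

### 5.3 $n=2$ Case Study

Let $(p,q)=(2,3)$. Invertible row and column transformations bring a generic pair to Kronecker's normal form

$$X_1=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix}.$$

For $c>0$, the map $g:Z\mapsto\operatorname{diag}(1,c)\,Z\operatorname{diag}(1,c^{-1},c^{-2})$ fixes $X_1$, divides $X_2$ by $c$, and has determinant $c^{-3}$. Replacing $\Theta^{-1}$ by $g^\top\Theta^{-1}g$ changes the two terms of Tyler's objective by $-6\ln c$ and $6\ln c$. Hence Tyler's estimator is not unique, although the Gaussian one is unique by (3).

For $(p,q)=(3,5)$ we have $R(2)=-3$, so Tyler's estimator does not exist.

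Both examples satisfy $n>\max[p/q,q/p]$. The proof of [ST, Theorem 2] tests row subspaces and column subspaces separately, and so misses samples that are simultaneously block triangular.

## 6. Proof of Theorem 1

### 6.1 Additional Notations

Let $H$ be the group of products $h_1\otimes\dots\otimes h_k$ with $h_a\in SL_{p_a}(\mathbb R)$, and let $H_{\mathbb C}$ be its complex analogue. Every $\Theta\in\mathcal M$ can be written as

$$\Theta^{-1}=e^t\,h^\top h,\qquad t\in\mathbb R,\quad h\in H.$$

Then $\ln|\Theta|=-Dt$ and $s_i=e^t\|h(X_i-M)\|^2$.

Let $\mathfrak g$ be the space of Kronecker sums $A=\sum_a I\otimes\dots\otimes A_a\otimes\dots\otimes I$. Its traceless part $\mathfrak h$ is the Lie algebra of $H$. For $A\in\mathfrak h$ we take all $A_a$ traceless. Call $A$ *split* if every $A_a$ is diagonalizable over $\mathbb R$.

Call $Y\in V^m$ *rigid* if no nonzero split $A\in\mathfrak h$ satisfies $AY=0$. This property depends only on the column span of $Y$.

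**Fact 1** ([DMW, Theorem 1.4]). *If $R(m)<0$, then $\inf_{h\in H}\|hY\|=0$ for all $Y\in V^m$. If $R(m)\ge0$, the orbits $HY$ and $H_{\mathbb C}Y$ are closed for a.e. $Y\in V^m$.*

We also use the standard fact that invariant polynomials separate distinct closed orbits of a complex reductive group.

The sets and optimal value functions below are *definable* in the real field with exponentiation. That is, they are described by first order formulas in polynomials and $\exp$, with real constants. This structure is o-minimal [Wi], which has the following consequences [vdD].

**Fact 2.** *A definable set of positive measure has an interior point. A definable real function is $C^2$ on an open definable set whose complement in its domain is null. In one variable, this complement is finite.*

### 6.2 Samples Consisting of Eigenvectors

Let $\mathcal B\subseteq V^m$ be the set of $Y$ such that $AY=Y\Lambda$ for some split $A\in\mathfrak g$ and some non-scalar diagonal matrix $\Lambda$. The first lemma adapts the index argument of Andreev, Vinberg and Elashvili [AVE].

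**Lemma 1.** *If $2p_a^2\le mD$ for all $a$, then $\mathcal B$ is null.*

*Proof.* Subtracting the same scalar from $A$ and $\Lambda$, we may take $A\in\mathfrak h$. An element of $H$ conjugates $A$ to a diagonal matrix. Thus $\mathcal B$ is covered by sets $HE$, where $E$ is the kernel of an operator

$$L(Z)=AZ-Z\Lambda$$

with $A\in\mathfrak h$ diagonal and $\Lambda$ diagonal and non-scalar. These kernels are coordinate subspaces, so there are finitely many of them.

Suppose that some $HE$ is not null. Sard's theorem, applied to $H\times E\to V^m$, gives $Y\in E$ with $\mathfrak hY+E=V^m$. For $B\in\mathfrak h$ we have $L(BY)=[A,B]Y$. Hence the operator induced by $L$ on $V^m/E$ is a quotient of $\operatorname{ad}A$ on $\mathfrak h$.

All eigenvalues are real, so $\operatorname{Tr}L^2\le\operatorname{Tr}(\operatorname{ad}A)^2$. Explicitly,

$$\sum_a\frac{mD}{p_a}\operatorname{Tr}A_a^2+D\operatorname{Tr}\Lambda^2\le\sum_a2p_a\operatorname{Tr}A_a^2 .$$

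The hypothesis forces $\Lambda=0$, a contradiction. ∎

The other dimensions are reached by castling [SK]. We follow the reduction of [BRV, DMW], while keeping track of the action on the sample index.

**Lemma 2.** *Let $m\ge2$. If $R(m)>0$, then $\mathcal B$ is null. If $R(m)=0$, then $Y\cdot SL_m(\mathbb R)\subseteq HY$ for a.e. $Y$.*

*Proof.* Consider two properties of the dimensions:

- (a) $\mathcal B$ is null.
- (b) For a.e. $Y$, every $m\times m$ matrix $B$ admits $A\in\mathfrak g$ with $AY=YB$.

Put $N_a=mD/p_a$ and suppose $p_1<N_1$. We show that both properties are unchanged when $p_1$ is replaced by $N_1-p_1$.

Unfold $Y$ into a $p_1\times N_1$ matrix. For a.e. $Y$, its rows are a basis of a subspace $U$ of $W=\mathbb R^{p_2}\otimes\dots\otimes\mathbb R^{p_k}\otimes\mathbb R^m$. Let $C$ be the Kronecker sum of $A_2,\dots,A_k,-B^\top$ on $W$. A matrix $A_1$ with $AY=YB$ exists if and only if $CU\subseteq U$. It is then similar to $-(C|_U)^\top$, so it is diagonalizable over $\mathbb R$ whenever $C$ is.

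The map $Y\mapsto U$ is a submersion onto the Grassmannian. Thus (a) and (b) are statements about a.e. $U$. Finally, $CU\subseteq U$ is equivalent to $C^\top U^\perp\subseteq U^\perp$, and $C^\top$ has the same form as $C$. This proves the claim.

The replacement also preserves $R(m)$. Indeed, it preserves $mD-p_1^2=p_1(N_1-p_1)$. It preserves every gcd involving another $p_a$, because $p_a$ divides $N_1$.

Apply such a replacement whenever $N_a/2<p_a<N_a$ for some $a$. Each step decreases $D$, so we reach one of two situations:

- (i) $2p_a^2\le mD$ for all $a$.
- (ii) $p_a\ge N_a$ for some $a$.

Let $\mu_p$ be the group of $p$-th roots of unity. By inclusion and exclusion,

$$R(m)=mD-\#\bigcup_a(\mu_{p_a}\times\mu_{p_a}).$$

In situation (ii), this gives $R(m)\le p_a(N_a-p_a)\le0$.

In situation (i), we have $R(m)>0$. This is clear if at most one dimension exceeds $1$. Otherwise, let those dimensions be $p_1\ge\dots\ge p_r$. The union has fewer than $p_1^2+(r-1)p_2^2$ elements. Moreover $p_1^2\le mD/2$ and $(r-1)p_2^2\le2^{r-2}p_2^2\le D\le mD/2$.

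So if $R(m)>0$, we reach (i), and Lemma 1 gives (a). If $R(m)=0$, we reach (ii) with $p_a=N_a$. There $U=W$ for a.e. $Y$, so (b) holds.

Under (b), $Ye^B=e^AY$, and $e^A$ is a Kronecker product. Commutators of invertible Kronecker products lie in $H$, and commutators of the matrices $e^B$ generate $SL_m(\mathbb R)$. This gives the second assertion. ∎

### 6.3 Invariant Polynomials

A polynomial on $V^m$ is *multihomogeneous* if it is homogeneous in each column.

**Lemma 3.** *If $R(m)\ge0$, there is a nonconstant real multihomogeneous $H$-invariant polynomial $\varphi$. If $R(m)>0$ and $m\ge2$, it can be chosen so that its degrees $\alpha_1,\dots,\alpha_m$ are not all equal.*

*Proof.* Real parts, imaginary parts and multihomogeneous components of invariants are invariant. The first claim follows by separating a nonzero closed orbit from $\{0\}$.

Now let $R(m)>0$ and $m\ge2$, and suppose that every multihomogeneous invariant has equal degrees. Fix a nonzero traceless diagonal $\Lambda$. All invariants then agree at $Y$ and $Ye^{r\Lambda}$ for $r\in\mathbb R$. For a.e. $Y$ both complex orbits are closed, so they coincide. Differentiating at $r=0$ and taking real parts gives $Y\Lambda=AY$ with $A\in\mathfrak h$.

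Replace each $A_a$ by the real matrix that acts as $\operatorname{Re}\lambda$ on its generalized $\lambda$-eigenspace. The resulting Kronecker sum is split, and it acts as $\operatorname{Re}\lambda$ on each generalized $\lambda$-eigenspace of $A$. It therefore still satisfies $AY=Y\Lambda$. So a.e. $Y$ lies in $\mathcal B$, contrary to Lemma 2. ∎

Fix such a $\varphi$. Let $F$ be the product of the $m!$ polynomials obtained by permuting its arguments. It has the same degree $d\ge1$ in every column. Call $Y$ *typical* if $F(Y)\ne0$ and $HY$ is closed. When $R(m)\ge0$, a.e. $Y$ is typical. Define

$$T(Y)=\sum_{i=1}^m\ln\|Y_i\|^2,\qquad\tau(Y)=\inf_{h\in H}T(hY).$$

Since $|F(Y)|=|F(hY)|\le\mathrm{const}\cdot\prod_i\|hY_i\|^d$, we have

$$\tau(Y)\ge\tfrac2d\ln|F(Y)|-\mathrm{const}.\tag{4}$$

**Lemma 4.** *Let $R(m)>0$ and $m\ge2$.*

1. *Consider a sequence of pairs $(h,Y')$ such that $Y'$ tends to a typical tuple and $T(hY')$ is bounded above. Then all $\ln\|hY_i'\|$ are bounded.*
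2. *For a.e. $Y$, $\tau(Y_1+rY_2,Y_2,\dots,Y_m)\to+\infty$ as $|r|\to\infty$.*

*Proof.* 1) Write $\ln\|hY_i'\|^2=\ell+x_i$ with $\sum_ix_i=0$, so that $\ell$ is bounded above. Each permuted copy of $\varphi$ is eventually bounded away from zero at $Y'$. Hence, for every permutation $\pi$,

$$\ell\sum_i\alpha_i+\sum_i\alpha_{\pi(i)}x_i\ge-\mathrm{const}.$$

The last sum averages to zero over $\pi$. If $x\ne0$, it is not constant in $\pi$, because the $\alpha_i$ are not all equal. By compactness of the unit sphere, its minimum over $\pi$ is at most $-c\|x\|$ for a fixed $c>0$. Thus both $x$ and $\ell$ are bounded.

2) By (4), it suffices to show that the polynomial $F(Y_1+rY_2,Y_2,\dots,Y_m)$ depends on $r$. If it did not, none of its factors would. Then $\varphi$ would be invariant under adding a multiple of any column to any other, and hence under $SL_m(\mathbb R)$. This would force all $\alpha_i$ to be equal. ∎

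**Lemma 5.** *Let $R(m)=0$, or let $m=1$ and $R(1)\ge0$. For a.e. $Y$ there is $\gamma>0$ such that $|Z^\top Z|\ge\gamma$ for all $Z\in HY$. Moreover, every positive definite $m\times m$ matrix of determinant $\gamma$ equals $Z^\top Z$ for some $Z\in HY$.*

*Proof.* The orbit is closed and avoids $0$. It is stable under right multiplication by $SL_m(\mathbb R)$, by Lemma 2 if $m\ge2$ and trivially if $m=1$. Let $Z_0$ have minimal norm in it. The identity

$$\inf_{g\in SL_m(\mathbb R)}\|Zg\|^2=m|Z^\top Z|^{1/m}$$

shows that $|Z^\top Z|\ge\gamma:=(\|Z_0\|^2/m)^m$ on the orbit, with equality at $Z_0$. The tuples $Z_0g$ realize all the required Gram matrices. ∎

### 6.4 The Known Mean Case

In this subsection the sample is $Y\in V^m$ and

$$f=\frac1m\sum_i\rho\big(e^t\|hY_i\|^2\big)-Dt.$$

**Lemma 6.** *If $Y$ is typical and $\rho$ is regular, then $t$ and all $\ln\|hY_i\|$ are bounded on each sublevel set of $f$. The minimum is attained.*

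*Proof.* The function $\eta(x)=\rho(e^x)-Dx$ is strictly convex and has a critical point. It therefore tends to $+\infty$ at both ends of the line. We have

$$f=\frac DmT(hY)+\frac1m\sum_i\eta\big(t+\ln\|hY_i\|^2\big).$$

Every term is bounded below, the first one by (4). So on a sublevel set, $T(hY)$ and all $t+\ln\|hY_i\|^2$ are bounded. Averaging over $i$ bounds $t$, which gives the first claim. The minimum is attained because $f$ is continuous in $(t,hY)$ and $HY$ is closed. ∎

The convexity used in the next lemma is standard [W].

**Lemma 7.** *Let all $Y_i$ be nonzero, and let $\rho$ be regular or equal to $\rho_0$. Every stationary point of $f$ is a minimizer. Suppose that the minimum is attained and, if $\rho=\rho_0$, that $Y\notin\mathcal B$. Then the minimizer is unique if and only if $Y$ is rigid.*

*Proof.* Any two points of $\mathcal M$ are joined by a curve $\Theta_r^{-1}=g^\top e^{rB}g$, where $g$ is a Kronecker product and $B\in\mathfrak g$ has symmetric components. Along it, $\ln|\Theta_r|$ is affine with slope $-\operatorname{Tr}B$. Each $\ln s_i$ is the logarithm of a sum of exponentials of $r$. It is convex, and strictly so unless $gY_i$ is an eigenvector of $B$. Since $\rho(e^x)$ is convex and strictly increasing, $f$ is convex along the curve. This proves the first claim.

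If the curve joins two distinct minimizers, every summand of $f$ is affine between them. So $AY=Y\Lambda$, where $A=g^{-1}Bg\ne0$ is split and $\Lambda$ is diagonal.

For regular $\rho$, strict convexity of $\rho(e^x)$ gives $\Lambda=0$. The vanishing slope of $f$ then gives $\operatorname{Tr}A=0$. For $\rho_0$, the normalization gives $\operatorname{Tr}A=0$, and the vanishing slope gives $\operatorname{Tr}\Lambda=0$. As $Y\notin\mathcal B$, the matrix $\Lambda$ is scalar, so again $\Lambda=0$. In both cases $Y$ is not rigid.

Conversely, let $AY=0$ with $A\in\mathfrak h$ split and nonzero. Replacing $\Theta^{-1}$ by $e^{rA^\top}\Theta^{-1}e^{rA}$ preserves $f$ and $|\Theta|$. This turns one minimizer into an unbounded family of them. ∎

For the Gaussian loss, zero columns can be discarded, so Lemma 7 holds for them as well.

### 6.5 The Unknown Mean Case

For the rest of Section 6, let $m=n-1$ and $\rho=\rho_\nu$. Put $Y^{(j)}=(X_i-X_j)_{i\ne j}\in V^m$ and $Y=Y^{(n)}$. If $R(m)\ge0$, all these tuples are a.s. typical. For finite $\nu$, put $\beta=(\nu+D)/n$.

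Given $h$ and $M$, call $j$ a *nearest index* if it minimizes $\|h(X_j-M)\|$. For such $j$,

$$\|h(X_i-M)\|\ge\tfrac12\|h(X_i-X_j)\|\quad\text{for all }i.\tag{5}$$

**Lemma 8.** *Let $m\nu>D$ and let all $Y^{(j)}$ be typical. Then $(t,\,hY,\,h(X_n-M))$ is bounded on each sublevel set of $f$. The minimum is attained.*

*Proof.* For a nearest index $j$, inequality (5) and $\rho_\nu\ge0$ give

$$f\ge\frac1m\sum_{i\ne j}\tilde\rho\big(e^t\|h(X_i-X_j)\|^2\big)-Dt,\qquad\tilde\rho(s)=\frac mn\rho_\nu(s/4).$$

The function $s\tilde\rho'(s)$ increases from $0$ to $m(\nu+D)/n$, which exceeds $D$ because $m\nu>D$. So $\tilde\rho$ is regular.

Lemma 6 now bounds $t$ and $hY^{(j)}$, and therefore $hY$. The term $\rho_\nu(s_n)$ then bounds $h(X_n-M)$. Finally, $f$ is a continuous function of this triple, which ranges over the closed set $\mathbb R\times HY\times V$. ∎

**Lemma 9.** *Let $R(m)\ge0$ and $m\nu>D$. For a.e. $X$, all minimizers have the same $M$, and the minimizer is unique if and only if $Y$ is rigid.*

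*Proof.* For $\nu=\infty$, the optimal $M$ is the sample mean. The residuals have the same span as $Y$, so Lemma 7 applies. Assume from now on that $\nu<\infty$.

*Step 1: a matrix shared by all minimizers.* Let $v(X)=\inf f(\cdot,\cdot;X)$. By Lemma 8 and Fact 2, $v$ is $C^2$ on a definable open set $\Omega$ of full measure. Define vector fields on $V^n$ and functions on $\Omega$ by

$$E_{ij}=(X_j-X_i,\nabla_{X_i}),\qquad K_{ij}=1+\frac1{2\beta}E_{ij}v .$$

Let $(M,\Theta)$ be any minimizer at $X\in\Omega$, and put

$$G_{ij}=\big(X_i-M,\Theta^{-1}(X_j-M)\big),\qquad u_i=\frac1{1+G_{ii}}.$$

The function $f(M,\Theta;\cdot)-v$ is nonnegative and vanishes at $X$. Hence $\nabla_{X_i}v=2\beta u_i\Theta^{-1}(X_i-M)$, which gives

$$K_{ij}=u_i(1+G_{ij}).\tag{6}$$

Stationarity in $M$ gives $\sum_iu_i(X_i-M)=0$. Stationarity in $t$ gives $\beta\sum_i(1-u_i)=D$, an identity familiar from [KTV]. Consequently, for every $j$,

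$$\sum_iK_{ij}=\sum_iu_i=\frac{n\nu}{\nu+D}>1.\tag{7}$$

*Step 2: connectivity.* Join $i\ne j$ by an edge if $K_{ij}$ or $K_{ji}$ is nonzero. We claim that this graph is connected for a.e. $X$.

Otherwise, Fact 2 gives a ball in $\Omega$ and a partition of the indices into two nonempty classes with the following property. On the ball, $E_{ij}v=-2\beta$ whenever $i$ and $j$ lie in different classes.

For distinct $i,l,j$, direct differentiation gives

$$E_{il}E_{lj}-E_{lj}E_{il}=-(X_j-X_l,\nabla_{X_i})=E_{il}-E_{ij}.$$

Let $i\ne j$ lie in one class, and choose $l$ in the other. Both $E_{il}v$ and $E_{lj}v$ are constant on the ball, so the left side annihilates $v$. Thus $E_{ij}v=E_{il}v=-2\beta$ as well.

It follows that $K$ is the identity matrix on the ball. This contradicts (7), which holds a.e.

*Step 3: recovery of the minimizer.* By (6) and the symmetry of $G$, along every edge both entries are nonzero and

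$$u_i/u_j=K_{ij}/K_{ji}.$$

The matrix $K$ depends only on $X$. So connectivity and (7) show that all minimizers have the same weights $u_i$. They therefore have the same $M=\sum_iu_iX_i/\sum_iu_i$.

Fix these $u$ and $M$. Concavity of the logarithm gives

$$f(M,\Theta)\le\beta\sum_i\big[u_i(1+s_i)-\ln u_i-1\big]+\ln|\Theta|,\tag{8}$$

with equality at every minimizer of $f$. Hence the two sides have the same minimizers in $\Theta$.

Up to a constant, the right side is the centered Gaussian objective of the vectors $\sqrt{n\beta u_i}\,(X_i-M)$. These have the same span as $Y$, because $M$ is an affine combination of the samples. Lemma 7 completes the proof. ∎

### 6.6 The Critical Case

**Lemma 10.** *Item 2 of Theorem 1 holds.*

*Proof.* Here $\beta=\nu$. With $\sigma^2=e^{-t}$ and $y_i=h(X_i-M)$, we have $f=\nu J$, where

$$J=\sum_{i=1}^n\ln\big(\sigma^2+\|y_i\|^2\big)-\ln\sigma^2 .$$

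For a nearest index $j$, (5) gives

$$J\ge T(hY^{(j)})-m\ln4.\tag{9}$$

By (4), $f$ is a.s. bounded below.

**The case $R(m)=0$ or $m=1$.** The Gram determinant of the $n$ vectors $(\sigma,y_i)\in\mathbb R\oplus V$ is

$$|(hY)^\top hY|\cdot\big(\sigma^2+\operatorname{dist}(y_n,\operatorname{span}hY)^2\big).$$

Hadamard's inequality and Lemma 5 therefore give $J\ge\ln\gamma$.

Take any positive vector $u$ with $\sum_iu_i=1$, and put $M=\sum_iu_iX_i$. The matrix

$$G=\sigma^2\big(\operatorname{diag}(u)^{-1}-\mathbf 1\mathbf 1^\top\big)$$

is positive semidefinite with kernel $\mathbb Ru$. It is thus the Gram matrix of $n$ affinely independent points with $u$-weighted mean zero. Choose $\sigma$ so that their differences from the last point have Gram determinant $\gamma$.

By Lemma 5, some $hY$ has the same Gram matrix as these differences. For this $h$, the $y_i$ have Gram matrix $G$. The vectors $(\sigma,y_i)$ are then orthogonal and $y_n\in\operatorname{span}hY$, so $J=\ln\gamma$. Thus every $M$ in the relative interior of the sample simplex is optimal.

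**The case $R(m)>0$ and $m\ge2$.** Suppose, for a contradiction, that the minimum is attained for a.e. sample. By translation invariance, for a.e. $Y\in V^m$ it is attained at all the samples

$$X(\delta)=(\delta Y_1,Y_2,\dots,Y_m,0),\qquad\delta=1,\tfrac12,\tfrac13,\dots$$

For the rest of this proof, $Y$ denotes one fixed such tuple. Discarding a null set, we assume that $Y$ is typical, that $\tau$ is differentiable at $Y$, and that Lemma 4(2) applies to the finitely many invertible linear images of $Y$ used below.

Let $(h,M,\sigma)$ be a minimizer at $X(\delta)$, and let $\delta\to0$. Comparison with $M=0$ and $\sigma\to0$ gives

$$J\le\ln\delta^2+\tau(Y).\tag{10}$$

*Step 1: the limit of the minimizers.* Let $2\le j\le m$. The value of $\tau$ at the differences from the $j$-th sample is

$$\ln\delta^2+\tau\big(Y_1-\delta^{-1}Y_j,\ -Y_j,\ (Y_i-Y_j)_{i\ne1,j}\big).$$

The second term tends to $+\infty$ by Lemma 4(2). So by (9) and (10), for small $\delta$ every nearest index is $1$ or $n$.

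The same two inequalities then bound $T(hY')$ from above, where $Y'=Y$ or $Y'=(Y_1,Y_2-\delta Y_1,\dots,Y_m-\delta Y_1)$. By Lemma 4(1), along a subsequence $hY\to Z\in HY$, and all $Z_i$ are nonzero.

By (5), the norms of $y_2,\dots,y_m$ stay away from zero. Since $J\to-\infty$, it follows that

$$\Pi:=\sigma^{-2}\big(\sigma^2+\|y_1\|^2\big)\big(\sigma^2+\|y_n\|^2\big)\to0.$$

Hence $\sigma,y_1,y_n\to0$, and $y_i=hY_i+y_n\to Z_i$ for $2\le i\le m$.

The Cauchy–Schwarz inequality gives $\Pi\ge\|y_1-y_n\|^2=\delta^2\|hY_1\|^2$. Passing to the limit in (10), we obtain $T(Z)=\tau(Y)$.

*Step 2: the limit of the stationarity equations.* Put

$$w_i=\frac1{\sigma^2+\|y_i\|^2},\qquad w=\sum_{i=2}^mw_i,\qquad b=\sum_{i=2}^mw_iy_i,\qquad c=\sigma^2+(y_1,y_n).$$

By Step 1, $w$ and $b$ converge. Stationarity in $M$ and $\sigma$ reads

$$w_1y_1+w_ny_n=-b,\qquad w_1+w_n=\sigma^{-2}-w.$$

The first equation gives

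$$(b,y_1-y_n)=(w_1-w_n)c=-w_1w_nc\,(y_1+y_n,\ y_1-y_n).$$

Together, the two equations say that $w_1(\sigma,y_1)+w_n(\sigma,y_n)=(\sigma^{-1}-\sigma w,\,-b)$ in $\mathbb R\oplus V$. Taking squared norms yields

$$2w_1w_nc=\|b\|^2-w+\sigma^2w^2,$$

which is bounded. Now substitute $y_1-y_n=\delta hY_1$ in the expression for $(b,y_1-y_n)$ and divide by $\delta$. Since $y_1+y_n\to0$, we get $(b,hY_1)\to0$. That is,

$$\sum_{i=2}^m\frac{(Z_i,Z_1)}{\|Z_i\|^2}=0.\tag{11}$$

*Step 3: the contradiction.* Let $\partial_i\tau$ be the derivative of $\tau$ along $Y_i\mapsto Y_i+rY_1$ at $r=0$. Write $Z=h_*Y$. The function $T(h_*\,\cdot)-\tau$ is nonnegative and vanishes at $Y$, so $\partial_i\tau(Y)=2(Z_i,Z_1)/\|Z_i\|^2$. By (11), $\sum_{i\ge2}\partial_i\tau=0$ a.e.

Changing the sign of $Y_2$ preserves $\tau$, reverses $\partial_2\tau$, and preserves the other $\partial_i\tau$. Hence $\partial_2\tau=0$ a.e. By Fubini's theorem and Fact 2, for a.e. $Y$ the function $r\mapsto\tau(Y_1,Y_2+rY_1,\dots,Y_m)$ is constant for large $r$. This contradicts Lemma 4(2) with the first two columns exchanged. ∎

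### 6.7 Convergence of the Flip-Flop

**Lemma 11.** *If $\nu\ge D$ and the samples are not all equal, every stationary point of $f$ is a minimizer.*

*Proof.* For $\nu=\infty$, a stationary $M$ is the sample mean, and Lemma 7 applies.

For finite $\nu$, regard the right side of (8) as a function of $(u,M,t,h)$. Its minimum over $u\in(0,\infty)^n$ is $f$. Substituting $cu$ for $u$ and $t-\ln c$ for $t$, with $c>0$, turns it into

$$Q=\beta c\sum_iu_i-\nu\ln c+\beta e^t\sum_iu_i\|h(X_i-M)\|^2-Dt-\beta\sum_i\ln u_i-n\beta .$$

For fixed $(u,h)$, the only stationary point of $Q$ in $(c,M,t)$ is its minimum. The minimal value is $C_0+\Psi(u,h)$, where $C_0$ depends only on $n,\nu,D$, and

$$\Psi(u,h)=(\nu-D)\ln\sum_iu_i+D\ln\sum_{i<j}u_iu_j\|h(X_i-X_j)\|^2-\beta\sum_i\ln u_i .\tag{12}$$

In particular, $\inf f=C_0+\inf\Psi$.

A stationary point of $f$, together with $u_i=1/(1+s_i)$ and $c=1$, is stationary for $Q$. There $f=Q=C_0+\Psi$. Since $Q\ge C_0+\Psi$ everywhere, $(u,h)$ is stationary for $\Psi$.

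Consider the curves $r\mapsto\big((u_ie^{r\xi_i})_i,\ e^{rB}h\big)$, with $\xi\in\mathbb R^n$ and $B\in\mathfrak h$ symmetric. They reach every value of $(u,h^\top h)$. Along them, the first two logarithms in (12) are convex and the last term is affine. As $\nu\ge D$, the function $\Psi$ is convex along each curve, so the stationary point is a minimizer. ∎

**Lemma 12.** *Let $\rho=\rho_\nu$, with the mean known or unknown. If $f$ has compact sublevel sets and only one stationary point, the FF converges to it from every starting point.*

*Proof.* This is the usual majorization argument. Since $\rho$ is concave, replacing each $\rho(s_i)$ by its current tangent gives an upper bound for $f$ that is exact at the current point. Each update in (2) is the unique minimizer of this bound in one block. The new $P_a$ is nonsingular, since otherwise the bound, and hence $f$, would be unbounded below.

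Thus each update is continuous, and it strictly decreases $f$ unless it leaves the point fixed. The iterates stay in a compact set. At any accumulation point a sweep does not decrease $f$, so all updates fix that point and it is stationary. ∎

**Proof of Theorem 1.** For item 1, set $M=X_n$. If $Y=0$, let $t\to\infty$. If $m\nu<D$, take $h=I$ and let $t\to\infty$, so that

$$f\le\frac{m\nu-D}{n}\,t+O(1)\to-\infty.$$

If $R(m)<0$ and $Y\ne0$, use Fact 1 to make $\|hY\|\to0$, and take $t=-\ln\|hY\|^2$. Then $f\le\rho(1)-Dt\to-\infty$.

Item 2 is Lemma 10. Item 3 follows from Lemmas 8 and 9, since rigidity does not depend on $\nu$. By Lemmas 6 and 7, when $R(m)\ge0$ the condition $(\mathrm G_m)$ says exactly that a.e. $Y$ is rigid. Items 1–3 therefore give the final assertion of the theorem.

For item 4, note that the stabilizer of $Y$ in $H$ preserves the unique centered Gaussian MLE of $Y$. It is therefore compact. As the orbit is closed, the map $h\mapsto hY$ is proper. Lemma 8 now shows that $f$ has compact sublevel sets in $V\times\mathcal M$. Item 3 and Lemmas 11 and 12 finish the proof. ∎

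We close the section by showing that item 4 is sharp in $\nu$ for square matrices.

**Proposition 1.** *Let $k=2$, $p=q$ and $0<\nu<D$. Let $n\ge4$ be even, with $(n-1)\nu>D$. Then $f$ has at least two local minimizers for a set of samples of positive measure.*

*Proof.* Take half of the samples within $\varepsilon$ of the zero matrix, and the other half within $\varepsilon$ of $I_p$. For small $\varepsilon$ and $i,j$ in different halves,

$$\|h(X_i-X_j)\|^2\ge p\,\lvert\det(X_i-X_j)\rvert^{2/p}\ge p/2\quad\text{for all }h\in H.$$

With $u_i=1/(1+s_i)$ we have $f\ge C_0+\Psi(u,h)$, since the derivation of (12) did not use $\nu\ge D$. The function $\Psi$ is invariant under scaling of $u$. Normalizing $\sum_iu_i=1$, we find $f\ge C_0+D\ln(p/8)$ wherever the two halves have equal total weight.

At $(M,\Theta)=(0,\varepsilon^2I)$ and at $(I_p,\varepsilon^2I)$, we have $f=(D-\nu)\ln\varepsilon+O(1)$. Different halves carry the larger weight at these two points. So for small $\varepsilon$, the sublevel set $\{f\le C_0+D\ln(p/8)-1\}$ splits into two nonempty disjoint closed parts.

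This set is a.s. compact by the argument for item 4, since $(\mathrm G_m)$ holds. Each part therefore contains a local minimizer. ∎

Stationary points are fixed by (2), so for these samples the limit of the FF depends on the starting point.

## 7. Proof of Theorem 2

Here $m=n$ and $Y=X$. Item 1 follows from Fact 1 and the bound $f\le\rho(1)-Dt$, exactly as in Theorem 1. For regular $\rho$, items 2 and 3 follow from Lemmas 6 and 7.

For $\rho_0$, the objective is $\frac DnT(hY)$. There are two cases.

- **$R(n)=0$ and $n\ge2$.** Hadamard's inequality and Lemma 5 give $T(hY)\ge\ln\gamma$. Equality holds whenever $hY$ has a diagonal Gram matrix of determinant $\gamma$, and all such matrices occur. They give every positive value of $\|hY_1\|/\|hY_2\|$. So there are infinitely many minimizers.
- **$R(n)>0$ and $n\ge2$, or $n=1$ and $R(1)\ge0$.** The sublevel sets of $T$ on the closed orbit $HY$ are compact. This follows from Lemma 4(1) when $n\ge2$, and is immediate when $n=1$. So the minimum is attained. The set $\mathcal B$ is null by Lemma 2 when $n\ge2$, and empty when $n=1$. By Lemma 7, uniqueness is a.s. equivalent to rigidity, as it is for the Gaussian loss.

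For item 4, a.e. sample with a unique minimizer is typical and rigid. As in the proof of Theorem 1, the map $h\mapsto hY$ is then proper. Lemma 6, or the second case above, shows that $f$ has compact sublevel sets. Lemmas 7 and 12 give convergence. ∎

**Proof of Corollary 2.** If $n>p/q+q/p$, then $R(n)>0$ and $(\mathrm G_n)$ holds, so Theorem 2 gives a.s. existence and uniqueness.

Conversely, a.s. existence and uniqueness require $(\mathrm G_n)$. By (3), the only remaining possibility is $npq=p^2+q^2-1$. In that case $\gcd(p,q)=1$ and $R(n)=0$. Also $n\ge2$, since $n=1$ would force $p=q=1$. Item 3 of Theorem 2 then excludes uniqueness. ∎

## References

[AKRS] C. Améndola, K. Kohn, P. Reichenbach, A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5 (2021).

[AVE] E. M. Andreev, E. B. Vinberg, A. G. Elashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1 (1967).

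[BRV] J. Bryan, Z. Reichstein, M. Van Raamsdonk. Existence of locally maximally entangled quantum states via geometric invariant theory. *Ann. Henri Poincaré* 19 (2018).

[C] G. Cox. Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* 48 (2020).

[D] P. Dutilleul. The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64 (1999).

[DKH] M. Drton, S. Kuriki, P. Hoff. Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49 (2021).

[DM] H. Derksen, V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5 (2021). arXiv:2007.10206.

[DMW] H. Derksen, V. Makam, M. Walter. Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma* 10 (2022). arXiv:2011.03849.

[FORW] C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

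[HC] H. He, G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

[KT] J. T. Kent, D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19 (1991).

[KTV] J. T. Kent, D. E. Tyler, Y. Vardi. A curious likelihood identity for the multivariate t-distribution. *Comm. Statist. Simulation Comput.* 23 (1994).

[LM] C. Llosa-Vite, R. Maitra. Elliptically-contoured tensor-variate distributions with application to improved image learning. Preprint, 2022.

[RBMG] B. Roś, F. Bijma, J. C. de Munck, M. C. M. de Gunst. Existence and uniqueness of the maximum likelihood estimator for models with a Kronecker product covariance structure. *J. Multivariate Anal.* 143 (2016).

[SBP] Y. Sun, P. Babu, D. P. Palomar. Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. *IEEE Trans. Signal Process.* 64 (2016).

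[SK] M. Sato, T. Kimura. A classification of irreducible prehomogeneous vector spaces and their relative invariants. *Nagoya Math. J.* 65 (1977).

[ST] I. Soloveychik, D. Trushin. Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. arXiv:1512.00336.

[T] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15 (1987).

[vdD] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[W] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60 (2012).

[Wi] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).

[YT] M. Yi, D. E. Tyler. Robust regularized covariance matrix estimation: well-posedness and convergent algorithm. arXiv:2603.27487.
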